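# On the key rate of secure aggregation over arbitrary networks against server, relay and user collusion

Claude

*Autonomous unpublished manuscript*

**Abstract.** In hierarchical secure aggregation (HSA), a server computes the sum of $N$ users' inputs through relays, and correlated keys hide the inputs from colluding nodes. Existing characterizations of the key rate concern special networks with one layer of relays. This paper treats arbitrary directed acyclic networks and arbitrary, possibly nonlinear, schemes. Let the server collude with up to $T_h$ relays and $T_u\le N-2$ users. Let $R^*$ be the least source key rate when link loads are unrestricted, and let $n$ be the largest number of relays adjacent to a user. We give a linear program of polynomial size that determines $1+R^*$ on every network, within a factor of $2$ if $T_u=0$ or $T_h\ge n$, and within $2+n/T_h$ if $1\le T_h<n$. If relays may also hold keys, a second program gives the factor $3$ for all thresholds. For a trusted server and $T_u=0$, the key rate itself is determined within a factor of $3$. For a colluding server and one layer of relays, with $T_u=0$ or $T_h\ge n$, we obtain the exact tradeoff between link loads and source key rate for every user-relay association. Finally, for fixed depth $d$, out-degree $n$ and thresholds with $T_h\ge1$, the best network has $R^*$ within a factor of $2+o(1)$ of $(NT_h^d)^{1/(d+1)}n^{-d/2}$.

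**Index Terms.** Secure aggregation, hierarchical network, network function computation, node security, key rate.

## I. Introduction

Secure aggregation allows a federated learning server to add up the users' model updates without seeing any one of them [1]. In its information-theoretic form [2], [3], the updates are masked by keys from a trusted third party. Fresh keys are needed in every round, so their total size is a basic cost of the system. When $N$ users send directly to the server, the cost is $N-1$ key symbols per input symbol [3]. Exact answers are also known for vector linear functions [4] and for interactive protocols on a complete graph [5].

Relays can lower this cost, because adding messages together removes information that would otherwise have to be masked. Hierarchical secure aggregation (HSA) studies this effect. Zhang *et al.* found the optimal rates for three-layer trees [6] and, without user collusion, for cyclic associations [7]. Later work added heterogeneous security requirements [8], groupwise keys [9], dropouts [10] and several servers [11]. In all these models, messages travel two hops.

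Xu, Han, Wan and Ge [12] introduced $(T_s,T_h,T_u)$-security. Here a coalition consists of up to $T_h$ relays, up to $T_u$ users, and the server if $T_s=1$. For $T_s=0$ and homogeneous three-layer networks, they determined when the minimum communication load is attainable. They also gave lower bounds on the key rates, and matched them for $T_h=1$ on certain cyclic networks. They left open both the case $T_s=1$ and the case of general topologies.

The same paper observed that HSA is a node-security problem in network function computation (NFC). Without security, the capacity for computing a sum is a minimum cut [13], [14]. The literature on secure NFC concerns wiretapped links and independent keys [15], [16]. For a single source, Cheng and Yeung [18] gave a cut-set bound on the key size for arbitrary wiretap sets. To our knowledge, none of these results determines the key rate of a general aggregation network, even approximately. The difficulty is that the views of different relays overlap, and the overlap depends on the code.

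Our contributions are the following.

1. We give a linear program that approximates the optimal source key rate of every acyclic network against a colluding server (Theorem 1). The ratio, measured on one plus the key rate, is $2$ if $T_u=0$ or if every user has at most $T_h$ adjacent relays. The converse converts an arbitrary scheme into a feasible point of the program.
2. If relays may hold keys, we obtain the ratio $3$ for all thresholds, with no loss in user upload or user key size (Theorem 2). We also treat the trusted-server model of [12] on arbitrary networks, with ratio $3$ when $T_u=0$ (Theorem 3).
3. Under the conditions in item 1, we find the exact tradeoff between link loads and source key rate for every three-layer network (Theorem 4). For homogeneous networks satisfying explicit size and expansion conditions, we give the full rate region (Corollary 1).
4. We determine, asymptotically within a factor of $2$, the smallest key rate attainable with a given depth and out-degree (Theorem 5).

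Several tools are borrowed. Matching the key to the rank of the adversary's view goes back to secure network coding [17] and also appears in [4]. Our flow constraints are those of minimum-cost coded multicast [20], with the edges reversed. The choice of coalitions uses the threshold rule of streaming submodular maximization [22] and, for linear schemes, the greedy analysis of [21].

Section II describes the model and earlier results, and Section III states the theorems. Sections IV and V contain the converse proofs and the schemes. Section VI treats particular classes of networks, and Section VII concludes.

*Notation.* We write $[N]=\{1,\dots,N\}$ and $a^+=\max\{a,0\}$. For a real vector $c$, put $c(A)=\sum_{a\in A}c_a$. A set used as a subscript denotes a tuple, and $W_{-i}$ is the tuple of all inputs except $W_i$. Entropies are in $q$-ary units.

## II. System model and related results

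### A. System model

A network is a directed acyclic graph without parallel edges. Its nodes are the users $[N]$, a set $\mathcal H$ of relays, and the server $\gamma$. Users have no incoming edges and send only to relays. Every user and every relay has a path to $\gamma$. We write $\mathrm{In}(v)$ and $\mathrm{Out}(v)$ for the edges entering and leaving $v$, and $\partial U$ for the edges leaving a node set $U$.

A relay adjacent to a user is an *access relay*. Let $K$ be the number of access relays, and let $n$ be the largest out-degree of a user. Let $\kappa\ge1$ be the largest integer such that every relay has $\kappa$ edge-disjoint paths to $\gamma$.

The network is *three-layer* if $\mathcal H=[K]$ and no edge joins two relays. It is *homogeneous* if, in addition, every user has $n$ relays and every relay has $m$ users, so that $Nn=Km$.

The inputs $W=(W_1,\dots,W_N)$ are independent and uniform on $\mathbb F_q^L$. User $i$ holds a key $Z_i$, and the tuple $Z$ of all keys is independent of $W$. Edge $e$ carries a message $X_e$, and $M_v=X_{\mathrm{In}(v)}$ denotes everything that node $v$ receives. The messages of user $i$ are functions of $(W_i,Z_i)$, and those of relay $v$ are functions of $M_v$. The server must recover $S=\sum_iW_i$ from $M_\gamma$ without error.

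As in [12], only users hold keys unless stated otherwise. In the model *with relay keys*, relay $v$ may also use a key $Z_v$, which is counted in $Z$.

We abbreviate $t=T_h$ and $u=T_u$, and assume $0\le u\le N-2$. A *coalition* is a pair $(\mathcal B,\mathcal T)$ of at most $t$ relays and at most $u$ users. Put $V_{\mathcal B}=M_{\mathcal B}$ if $T_s=0$, and $V_{\mathcal B}=(M_{\mathcal B},M_\gamma)$ if $T_s=1$. A scheme is *$(T_s,t,u)$-secure* if every coalition satisfies

$$
\begin{aligned}
I(W;V_{\mathcal B},Z_{\mathcal B}\mid W_{\mathcal T},Z_{\mathcal T})&=0 &&\text{when } T_s=0,\\
I(W;V_{\mathcal B},Z_{\mathcal B}\mid S,W_{\mathcal T},Z_{\mathcal T})&=0 &&\text{when } T_s=1.
\end{aligned}\tag{1}
$$

The load of edge $e$ is $R_e=H(X_e)/L$. Let $R_X$ and $R_Y$ be the largest loads of edges leaving users and relays, respectively. The individual and source key rates are

$$R_Z=\max_{i\in[N]}H(Z_i)/L,\qquad R_{Z_\Sigma}=H(Z)/L.$$

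The optimal rate region is the closure of the set of tuples that dominate the rates $(R_X,R_Y,R_Z,R_{Z_\Sigma})$ of some secure scheme. We denote by $R^*_{T_s}$ the infimum of $R_{Z_\Sigma}$ over all $L$ and all $(T_s,t,u)$-secure schemes without relay keys.

For comparison, suppose that the server and each single relay are separate adversaries and no user colludes. A cyclic network with $N=K>n$ then needs source key rate $\max\{1,K/n-1\}$ [7]. For $(0,t,u)$-security on homogeneous networks at load $1/n$, the general scheme of [12] uses $R_{Z_\Sigma}=N-1$. The lower bound given there is $(\min\{t,n\}u+tm)/n$, provided $tm+u<N$.

### B. Network function computation

Our schemes work over a sufficiently large extension $\mathbb F$ of $\mathbb F_q$. Grouping symbols into elements of $\mathbb F$ preserves sums and rates, so in the constructions $L$ counts symbols of $\mathbb F$. We use the following standard fact [13], [14], and recall its proof by the method of [19].

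**Lemma 1.** *Consider an acyclic multigraph in which each edge carries one symbol. Some nodes $s$ hold vectors $w_s\in\mathbb F^L$, and each of them has $L$ edge-disjoint paths to $\gamma$. If $\mathbb F$ is large enough, a linear code delivers $\sum_sw_s$ to $\gamma$.*

*Proof:* Take all coding coefficients, including those of $L$ output symbols at $\gamma$, as indeterminates. The output is $\sum_s\mathbf A_sw_s$. Each $\det\mathbf A_s$ is a nonzero polynomial, since routing along the paths of $s$ makes $\mathbf A_s$ the identity. Choose coefficients for which all these determinants are nonzero, and let $s$ encode $\mathbf A_s^{-1}w_s$. ∎

## III. Main results

Define $\Lambda_{T_s}$ by the following linear program, with nonnegative variables $c_e$ for the edges, $p_v$ for the nodes $v\ne\gamma$, and $\lambda$:

$$\Lambda_{T_s}=\min\ \ T_s\,c(\mathrm{In}(\gamma))+\sum_{v\ne\gamma}p_v+t\lambda \tag{2}$$

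subject to

- (C1) $c(\partial U)+p(U)\ge1$ for every node set $U$ that contains a user but not $\gamma$;
- (C2) $c(\mathrm{In}(v))\le p_v+\lambda$ for every relay $v$.

One may think of node $v$ as writing $p_v$ symbols on a public board. The board is paid for once, however many colluding relays see it. Each colluding relay costs at most $\lambda$ in addition.

The *augmented network* has capacities $c_e$ and an extra edge $v\to\gamma$ of capacity $p_v$ for each $v$. Condition (C1) says that each user, separately, can send a unit flow to $\gamma$ in this network. Written with flow variables, the program has polynomial size.

**Theorem 1.** *Let $\rho=\min\{1,t/n\}$. For every network,*

$$\tfrac12\big(\Lambda_1+(2\rho-1)^+u\big)\ \le\ 1+R_1^*\ \le\ \Lambda_1+u,\tag{3}$$

*and the upper bound is achieved by a linear scheme. Moreover, $\Lambda_1+u\le\theta(1+R_1^*)$, where*

$$
\theta=\begin{cases}
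1,& t=u=0,\\
2,& u=0\ \text{ or }\ t\ge n,\\
2+\min\{n/t,\ uK/(tN)\},& 1\le t<n.
\end{cases}
$$

*If $u=0$ and $t\ge1$, every linear $(1,t,0)$-secure scheme satisfies*

$$R_{Z_\Sigma}\ge\big(1-(1-1/t)^t\big)(\Lambda_1-1).\tag{4}$$

Thus, among linear schemes with $u=0$, the rate $\Lambda_1-1$ is optimal for $t=1$ and within a factor $e/(e-1)$ of optimal for every $t$.

The next theorem covers all thresholds and all four rates. For a vector $c$ on the edges, let $c(i,\mathcal B)$ be its total on the edges from user $i$ to $\mathcal B$. Put

$$z_i(c)=\max_{|\mathcal B|\le t}c(i,\mathcal B),\qquad \xi(c;\mathcal B,\mathcal T)=\sum_{i\in\mathcal T}z_i(c)+\sum_{i\notin\mathcal T}c(i,\mathcal B).$$

Let $\Gamma(a,b,z)$ be the minimum of

$$c(\mathrm{In}(\gamma))+p(\mathcal H)+t\lambda+\max_{(\mathcal B,\mathcal T)}\xi(c;\mathcal B,\mathcal T)$$

subject to (C1), (C2) and the following constraints:

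- every user has $p_i=0$, $c(\mathrm{Out}(i))=1$ and $z_i(c)\le z$;
- $c_e\le a$ on edges leaving users, and $c_e\le b$ on edges leaving relays.

This is again a linear program, now with constraints indexed by the coalitions.

**Theorem 2.** *Allow relay keys. For every network and all $t,u$, every $(1,t,u)$-secure scheme satisfies*

$$\Gamma(R_X,R_Y,R_Z)\le3(1+R_{Z_\Sigma}).$$

*Conversely, if $a,b,z$ are rational and the program is feasible, there is a linear $(1,t,u)$-secure scheme, with keys at users and access relays only, such that*

$$R_X\le a,\qquad R_Y\le b+1/\kappa,\qquad R_Z\le z,\qquad 1+R_{Z_\Sigma}\le\Gamma(a,b,z).$$

We return to keys at users only and consider a trusted server. Let $\nu$ be the largest number of user-to-server paths of which no two share a relay.

**Theorem 3.** *Let $t\ge1$. Every network has $R_0^*\ge\frac12(\Lambda_0+(2\rho-1)^+u)$.*

1. *If $u=0$, a secure scheme exists if and only if $t<\nu$. In that case*
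$$\max\Big\{\frac{\Lambda_0}2,\frac t{\nu-t}\Big\}\le R_0^*\le\Lambda_0+\frac t{\nu-t}\le3R_0^*.$$
2. *If $u\ge1$ and some user-to-server path survives every deletion of at most $3u$ users and $3t$ relays, then $R_0^*\le\Lambda_0+u+2$.*

For three-layer networks we obtain exact results. Given rational load bounds $C_e$, let $\mathcal P$ be the set of nonnegative vectors $x$ on the user-relay edges with

$$\sum_jx_{ij}=1,\qquad x_{ij}\le\min\{C_{ij},C_{j\gamma}\}.$$

Set $x_{ij}=0$ for nonadjacent pairs, and define

$$\Psi(x)=\max_{(\mathcal B,\mathcal T)}\Big[\xi(x;\mathcal B,\mathcal T)+\sum_{j\notin\mathcal B}\max_{i\notin\mathcal T}x_{ij}\Big]-1.$$

**Theorem 4.** *Consider any three-layer network. If a $(1,t,u)$-secure scheme has $R_e\le C_e$ for all $e$, then $\mathcal P\ne\emptyset$ and $R_{Z_\Sigma}\ge\min_{x\in\mathcal P}\Psi(x)$. If $\mathcal P\ne\emptyset$ and either $u=0$ or $t\ge n$, a linear scheme with $R_e\le C_e$ attains this bound.*

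**Corollary 1.** *Consider a homogeneous network with $T_s=1$ and $t\le K$.*

1. *If $u=0$, then $R_1^*=(tm+K-t)/n-1$, attained with $R_X=R_Y=1/n$.*
2. *Let $t\ge1$ and $N\ge u+tm+K-t$. If $t<n$, assume also that any $k\ge2$ relays together have at least $m+u+(k-1)/t$ users. Then the optimal rate region is*
$$R_X\ge\frac1n,\quad R_Y\ge\frac1n,\quad R_Z\ge\rho,\quad R_{Z_\Sigma}\ge\rho u+\frac{tm+K-t}{n}-1.$$

A converse for all networks also lets us optimize the topology. For $t,n\ge1$, put $F_k=(Nt^k)^{1/(k+1)}n^{-k/2}$.

**Theorem 5.** *Let $d,n,t\ge1$. Consider the networks with $N$ users in which every node has out-degree at most $n$ and every path contains at most $d$ relays. Each of them has*

$$1+R_1^*\ge\Big(\sum_{k=0}^dF_k^{-1}\Big)^{-1},$$

*and one of them has $R_1^*\le2F_d+t+u$. For fixed $d,n,t,u$ and $N\to\infty$, the smallest $R_1^*$ therefore lies between $(1-o(1))F_d$ and $(2+o(1))F_d$.*

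*Analysis of results:* If each user has one access relay, as in [6], and $t\ge1$, Theorem 1 gives the factor $2$ for every $u$ and every network behind the access relays. For any association and $t\ge1$, the factor is at most $3$ whenever $u/N\le t/K$. Corollary 1 with $t=0$ extends the server term $K/n-1$ of [7] from cyclic networks to all homogeneous ones. In its second part, the source key rate exceeds the lower bound of [12] by $(K-t)/n-1$.

## IV. Converse proof

Fix a $(T_s,t,u)$-secure scheme. Relay keys are allowed everywhere except in Section IV-C. We write

$$h(A\mid A')=H(A\mid A',Z)/L.$$

Given $Z$, every message is a function of $W$, and the inputs remain independent. Let $X_{i,\mathcal B}$ be the messages from user $i$ to $\mathcal B$, and put $\eta_i=\max_{|\mathcal B|\le t}h(X_{i,\mathcal B})$.

**Lemma 2.** *We have $\rho\le\eta_i\le R_Z$ for every user $i$, and every coalition satisfies*

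$$\sum_{i\in\mathcal T}\eta_i+h(V_{\mathcal B}\mid W_{\mathcal T})\le T_s+R_{Z_\Sigma}.\tag{5}$$

*Proof:* The variables $X_{i,\mathcal H},W_{-i},Z$ determine all messages, hence $S$ and $W_i$. Therefore $h(X_{i,\mathcal H})=1$. Expand this entropy by the chain rule into at most $n$ terms, and keep the $t$ largest, or all of them if there are fewer. Since conditioning does not increase entropy, $\eta_i\ge\rho$.

Let $i\notin\mathcal T$. As $|\mathcal T|\le N-2$, the input $W_i$ is independent of $(S,W_{\mathcal T},Z_{\mathcal T})$. By (1), it is then independent of $(X_{i,\mathcal B},Z_{\mathcal T})$. Hence

$$H(X_{i,\mathcal B}\mid Z)\le H(X_{i,\mathcal B}\mid Z_{\mathcal T})=H(X_{i,\mathcal B}\mid Z_{\mathcal T},W_i)\le H(Z_i\mid Z_{\mathcal T}).$$

This gives $\eta_i\le R_Z$. Applied along the chain rule, it also gives $L\sum_{i\in\mathcal T}\eta_i\le H(Z_{\mathcal T})$.

Finally, (1) implies $I(W;V_{\mathcal B}\mid W_{\mathcal T},Z_{\mathcal T})\le T_sL$. Thus

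$$
\begin{aligned}
H(V_{\mathcal B}\mid W_{\mathcal T},Z)&\le H(V_{\mathcal B}\mid W_{\mathcal T},Z_{\mathcal T})\\
&\le T_sL+H(V_{\mathcal B}\mid W,Z_{\mathcal T})\le T_sL+H(Z)-H(Z_{\mathcal T}),
\end{aligned}
$$

and (5) follows. ∎

We next extract a solution of (C1) from the scheme. Order the relays topologically, put $\gamma$ last, and fix an order on each set $\mathrm{In}(v)$. A *board* is a sequence $(Q_v)_{v\in\mathcal H}$ in which $Q_v$ is a function of $(M_v,Q_{<v},Z)$. Here $Q_{<v}$ collects the entries of the relays before $v$.

Fix a set $\mathcal T$ of at most $u$ users. Let $p_i=1$ for $i\in\mathcal T$ and $p_i=0$ for the other users. For relays $v$, and for edges $e$ entering a relay or server $w$, define

$$
\begin{aligned}
p_v&=h(Q_v\mid Q_{<v},W_{\mathcal T}),\\
c_e&=h\big(X_e\mid (X_{e'})_{e'\in\mathrm{In}(w),\,e'<e},\,Q_{<w},W_{\mathcal T}\big).
\end{aligned}\tag{6}
$$

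Then $c_e\le R_e$, and the chain rule gives

$$c(\mathrm{In}(w))=h(M_w\mid Q_{<w},W_{\mathcal T}),\qquad p(\mathcal H)=h(Q_{\mathcal H}\mid W_{\mathcal T}).\tag{7}$$

**Lemma 3.** *For every board, $(c,p)$ satisfies (C1). More precisely, if $i\in U$ is a user outside $\mathcal T$, $\gamma\notin U$ and $J\subseteq\mathrm{Out}(i)$, then*

$$h(X_J)+c(\partial U\setminus J)+p(U)\ge1.\tag{8}$$

*Proof:* Consider an observer who knows $(Z,W_{-i})$, and in particular $W_{\mathcal T}$. First reveal $X_J$. Then visit the relays and the server in order.

- At a node $v\in U$, reveal $Q_v$.
- At a node $v\notin U$, reveal the messages on $\mathrm{In}(v)\cap(\partial U\setminus J)$, in their order.

We claim that after each visit the observer knows the board entries of all visited relays, and knows $M_w$ for every visited $w\notin U$.

A visit to $v\in U$ clearly preserves the claim. It reveals a variable whose normalized entropy, given the observer's knowledge, is at most $p_v$.

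Now let $v\notin U$. An edge entering $v$ from outside $U$ starts at a user other than $i$, or at an earlier relay outside $U$. In both cases its message is already known. The messages on $J$ are known too. Hence, when $X_e$ is revealed, the observer knows everything on which $c_e$ is conditioned in (6), and this step costs at most $c_e$. After the visit the observer knows $M_v$, and can compute $Q_v$ if $v$ is a relay. This proves the claim.

In the end the observer knows $M_\gamma$, and thus $W_i$. Since $h(W_i\mid W_{-i})=1$, the chain rule gives (8). For sets containing a user outside $\mathcal T$, condition (C1) is the case $J=\emptyset$. For the other sets it follows from $p_i=1$. ∎

It remains to choose a board that is cheap and leaves little unexplained at any relay.

**Lemma 4.** *Let $t\ge1$ and $\mu=\max_{|\mathcal B|\le t}h(V_{\mathcal B}\mid W_{\mathcal T})$. There are a board and a set $\mathcal B_0$ of relays such that:*

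1. *for $v\in\mathcal B_0$, $p_v=c(\mathrm{In}(v))$;*
2. *for every other relay, $p_v=0$ and $c(\mathrm{In}(v))\le\mu/t$;*
3. *$p(\mathcal B_0)+T_s\,c(\mathrm{In}(\gamma))\le\mu$.*

*In particular, $(c,p,\mu/t)$ is feasible for (2), with value at most $|\mathcal T|+2\mu$.*

*Proof:* Visit the relays in order. If $h(M_v\mid Q_{<v},W_{\mathcal T})>\mu/t$, put $v$ in $\mathcal B_0$ and set $Q_v=M_v$. Otherwise let $Q_v$ be constant. The first two statements follow from (6) and (7).

If at least $t$ relays were selected, the set $\mathcal B$ of the first $t$ would have $h(M_{\mathcal B}\mid W_{\mathcal T})>\mu$ by the chain rule. This contradicts the definition of $\mu$. Hence $|\mathcal B_0|<t$, and (7) gives

$$p(\mathcal B_0)+T_s\,c(\mathrm{In}(\gamma))=h(V_{\mathcal B_0}\mid W_{\mathcal T})\le\mu.\qquad∎$$

For $t=0$ we use the constant board and any sufficiently large $\lambda$. The resulting feasible point has value $|\mathcal T|+\mu$.

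### A. Proof of the converse of Theorem 1

Lemmas 2 and 4 give

$$T_s+R_{Z_\Sigma}\ge\rho|\mathcal T|+\mu\ge\rho|\mathcal T|+\tfrac12(\Lambda_{T_s}-|\mathcal T|).$$

Taking the better of $|\mathcal T|=0$ and $|\mathcal T|=u$, we get

$$T_s+R_{Z_\Sigma}\ge\tfrac12\big(\Lambda_{T_s}+(2\rho-1)^+u\big).\tag{9}$$

Now let $T_s=1$. Inequality (9) proves the lower bound in (3) and the case $\theta=2$. For $t=u=0$, the constant board gives $\Lambda_1\le1+R_{Z_\Sigma}$.

Suppose that $1\le t<n$. By (5), $ut/n\le1+R_{Z_\Sigma}$. Also, given $Z$, the messages received by the $K$ access relays have normalized joint entropy $N$. Keeping the $t$ largest chain-rule terms and using (5), we obtain $tN/K\le1+R_{Z_\Sigma}$. Therefore

$$u\le\min\{n/t,\ uK/(tN)\}\,(1+R_{Z_\Sigma}).$$

Adding $\Lambda_1\le2(1+R_{Z_\Sigma})$ gives the last value of $\theta$.

To prove (4), let all messages be linear in $(W,Z)$, and take $\mathcal T=\emptyset$. Identify each message with the space of linear forms in $W$ that it carries when $Z$ is fixed. Then $h$ is dimension divided by $L$.

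For a set $\mathcal B$ of relays, let $P$ be the space of $V_{\mathcal B}$. Define a board by $Q_v=(M_v+Q_{<v})\cap P$. All entries lie in $P$, so $Q_v\supseteq Q_{<v}$, and (7) gives $p(\mathcal H)+c(\mathrm{In}(\gamma))\le h(V_{\mathcal B})$. Moreover,

$$c(\mathrm{In}(v))-p_v=\frac{\dim(M_v+Q_{<v})-\dim Q_v}{L}=\frac{\dim(M_v+P)-\dim P}{L}=h(M_v\mid V_{\mathcal B}).$$

By Lemma 3,

$$\Lambda_1\le h(V_{\mathcal B})+t\max_vh(M_v\mid V_{\mathcal B}).$$

A maximizing relay $v$ therefore satisfies

$$\Lambda_1-h(V_{\mathcal B\cup\{v\}})\le(1-1/t)\big(\Lambda_1-h(V_{\mathcal B})\big).$$

Start from $h(V_\emptyset)\ge1$ and repeat $t$ times. The resulting set has $h(V_{\mathcal B})\ge\Lambda_1-(1-1/t)^t(\Lambda_1-1)$, and (5) yields (4). ∎

### B. Proof of the converse of Theorem 2

Take the feasible point $(c,p,\lambda)$ of Lemma 4 with $\mathcal T=\emptyset$, or that of the constant board if $t=0$. Its value in (2) is at most $2(1+R_{Z_\Sigma})$. We shall lower $c$ on the edges leaving users.

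Fix a user $i$. For $J\subseteq\mathrm{Out}(i)$, let $g(J)$ be the largest value of a flow from $i$ to $\gamma$ in the augmented network that leaves $i$ only through $J$. The restrictions of flows to $\mathrm{Out}(i)$ form a polymatroid with rank function $g$ [24]. The function $J\mapsto h(X_J)$ is also a polymatroid rank function.

By Edmonds' intersection theorem [23], the largest coordinate sum of a vector in both polymatroids equals

$$\min_J\ \big[h(X_J)+g(\mathrm{Out}(i)\setminus J)\big].$$

By (8) and the max-flow min-cut theorem, this minimum is at least $1$. Thus $i$ has a unit flow whose restriction $x$ to $\mathrm{Out}(i)$ satisfies $x(J)\le h(X_J)$ for all $J$.

Replace $c$ by $x$ on $\mathrm{Out}(i)$, for every user $i$. No user's flow uses an edge leaving another user, so (C1) still holds. Condition (C2) and the bounds $c_e\le R_e$ hold because $c$ has only decreased. We now have $z_i(c)\le\eta_i\le R_Z$. By the independence of the inputs and (5),

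$$\xi(c;\mathcal B,\mathcal T)\le\sum_{i\in\mathcal T}\eta_i+\sum_{i\notin\mathcal T}h(X_{i,\mathcal B})\le\sum_{i\in\mathcal T}\eta_i+h(V_{\mathcal B}\mid W_{\mathcal T})\le1+R_{Z_\Sigma}.$$

Hence $\Gamma(R_X,R_Y,R_Z)\le3(1+R_{Z_\Sigma})$. ∎

### C. Proof of the converse of Theorem 3

The first bound is (9). For part 1, Menger's theorem gives a set $\mathcal C$ of $\nu$ relays that meets every user-to-server path. Relays have no keys here, so $M_{\mathcal C}$ determines $M_\gamma$ and $S$. Security therefore requires $t<\nu$.

The rest is the randomness bound for ramp secret sharing [26]. Order $\mathcal C$ greedily, each time taking a relay that maximizes the entropy of $M_v$ given the messages of those already taken. These conditional entropies satisfy $g_1\ge\dots\ge g_\nu$. For the set $\mathcal B$ of the first $t$ relays,

$$L=H(S\mid M_{\mathcal B})\le(\nu-t)g_t,\qquad H(Z)\ge H(M_{\mathcal B}\mid W)=H(M_{\mathcal B})\ge tg_t.$$

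Thus $R_{Z_\Sigma}\ge t/(\nu-t)$. ∎

### D. Proof of the converse of Theorem 4

Let $Y_j$ be the message from relay $j$ to the server, and define

$$x_{ij}=h(Y_j\mid Y_{<j},W_{-i}).$$

Given $(W_{-i},Z)$, the variables $Y_{[K]}$ and $W_i$ determine each other. Hence $\sum_jx_{ij}=1$. Under the same conditioning, $Y_j$ is a function of $X_{ij}$, and is constant if $i$ and $j$ are not adjacent. So $x_{ij}\le\min\{R_{ij},R_{j\gamma}\}$, and $x\in\mathcal P$. We show that this one vector bounds the information seen by every coalition.

Fix $(\mathcal B,\mathcal T)$, and put

$$\iota_{ij}=I(X_{i,\mathcal B};Y_j\mid Y_{<j},W_{-i},Z)/L\ge0.$$

For $j\in\mathcal B$ we have $\iota_{ij}=x_{ij}$. Since $(Y_{[K]},W_{-i},Z)$ determines $X_{i,\mathcal B}$, the chain rule gives

$$h(X_{i,\mathcal B})=h(X_{i,\mathcal B}\mid W_{-i})=x(i,\mathcal B)+\sum_{j\notin\mathcal B}\iota_{ij}.\tag{10}$$

In particular, $z_i(x)\le\eta_i$.

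For each $j\notin\mathcal B$, choose $i(j)\notin\mathcal T$ maximizing $x_{ij}$. For $i=i(j)$, the triple $(X_{i,\mathcal B},W_{-i},Z)$ determines $(M_{\mathcal B},W_{\mathcal T})$. Hence

$$h(Y_j\mid Y_{<j},M_{\mathcal B},W_{\mathcal T})\ge h(Y_j\mid Y_{<j},X_{i,\mathcal B},W_{-i})=x_{ij}-\iota_{ij}.$$

It follows that

$$
\begin{aligned}
h(V_{\mathcal B}\mid W_{\mathcal T})&=\sum_{i\notin\mathcal T}h(X_{i,\mathcal B})+\sum_{j\notin\mathcal B}h(Y_j\mid Y_{<j},M_{\mathcal B},W_{\mathcal T})\\
&\ge\sum_{i\notin\mathcal T}x(i,\mathcal B)+\sum_{j\notin\mathcal B}\max_{i\notin\mathcal T}x_{ij},
\end{aligned}
$$

because each subtracted term $\iota_{i(j),j}$ also occurs with a positive sign through (10). Substituting in (5) gives $R_{Z_\Sigma}\ge\Psi(x)$. ∎

## V. Achievable schemes

Each scheme is built in two steps. We first design a linear code in which every coalition sees few independent symbols. We then shrink the key to that size with the next lemma.

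The *view* of a coalition is $(V_{\mathcal B},Z_{\mathcal B},W_{\mathcal T},Z_{\mathcal T})$. For linear encoders, it is a linear function of $(W,Z)$.

**Lemma 5.** *Let $\mathcal K$ be the vector space of all key tuples of a linear code. Suppose that the server linearly computes $S+\delta(Z)$, where $\delta:\mathcal K\to\mathbb F^L$ is linear and onto. Assume that every coalition satisfies:*

- *(P1) For every input tuple $\Delta$ with $\Delta_{\mathcal T}=0$ and $T_s\sum_i\Delta_i=0$, there is $\zeta\in\ker\delta$ such that the view at $(\Delta,\zeta)$ is zero.*
- *(P2) The map $\phi$ sending $\zeta\in\mathcal K$ to the view at $(0,\zeta)$ has rank at most $rL$.*

*If $\mathbb F$ is large enough, drawing $Z$ uniformly from a suitable subspace of $\ker\delta$ gives a $(T_s,t,u)$-secure scheme with $R_{Z_\Sigma}\le r-T_s$.*

*Proof:* First let $Z$ be uniform on $\ker\delta$. The server decodes $S$. By (P1), inputs $w$ and $w+\Delta$ give the same distribution of the view. This implies (1).

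If $T_s=1$, the view determines the server's output, so $\ker\phi\subseteq\ker\delta$. Restricting $\phi$ to $\ker\delta$ then lowers its rank by $L$. In both cases, the largest rank $\ell$ of the restricted maps is at most $(r-T_s)L$.

For each coalition, some linear map $\mathbf G:\mathbb F^\ell\to\ker\delta$ satisfies $\phi(\operatorname{im}\mathbf G)=\phi(\ker\delta)$. This equality holds whenever a certain minor, a nonzero polynomial in the entries of $\mathbf G$, does not vanish. Over a large field, one $\mathbf G$ therefore works for all coalitions. Drawing $Z$ from $\operatorname{im}\mathbf G$ leaves the distribution of every view, given $W$, unchanged. ∎

### A. Scheme for Theorem 1

Take a rational optimal solution $(c,p,\lambda)$ of (2), and choose $L$ so that all lengths below are integers. Each edge will carry two streams.

- **Step 1.** Apply Lemma 1 to the augmented network, with $Lc_e$ symbols on edge $e$ and $Lp_v$ symbols on the extra edge of $v$. This is possible by (C1), and defines the first stream. Let $M_v'$ be what $v$ receives in this stream on the real edges, and let $Q_v$ be the message on its extra edge. The decoder has the form
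$$\sum_iW_i=\mathbf D_\gamma M'_\gamma+\sum_{v\ne\gamma}\mathbf D_vQ_v.$$
- **Step 2.** The extra edges do not exist, so their contribution is delivered by a second stream. Apply Lemma 1 to the real network, with the vector $\mathbf D_vQ_v$ at each node that has $p_v>0$. It suffices to use $L$ symbols per edge. If $p_i=0$ for all users, then $L/\kappa$ symbols on each edge leaving a relay suffice.

All second-stream messages are functions of the $Q_v$, and for a relay $v$, the message $Q_v$ is a function of $M'_v$. Hence $V_{\mathcal B}$ is determined by

$$(M'_v)_{v\in\mathcal B},\qquad (Q_v)_{v\notin\mathcal B},\qquad\text{and } M'_\gamma\text{ if }T_s=1.\tag{11}$$

By (C2), the number of symbols in (11) is at most $L$ times the objective in (2).

Now let $T_s=1$. Give user $i$ a key $Z_i\in\mathbb F^L$, and run this code on the vectors $W_i+Z_i$. Then $\delta(Z)=\sum_iZ_i$. Condition (P1) holds with $\zeta=-\Delta$. Condition (P2) holds with $r=\Lambda_1+u$, since $Z_{\mathcal T}$ adds at most $uL$ symbols to (11). Lemma 5 gives the upper bound in (3). ∎

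**Remark 1.** We can instead start from the point that Section IV extracts from a given $(1,t,u)$-secure scheme with $\mathcal T=\emptyset$. The result is a linear scheme with $1+R'_{Z_\Sigma}\le2(1+R_{Z_\Sigma})+u$. It has no larger load on any user link, and at most $1/\kappa$ more on any relay link.

The cost of the second stream cannot simply be ignored. Let $t=u=0$, give each user a private relay, and add one relay adjacent to all users. Bound the load of that relay's link to the server by $0$, and all other loads by $1$. Program (2) with these bounds on $c$ has value $1$, whereas Theorem 4 gives $1+R_{Z_\Sigma}\ge N$.

### B. Scheme for Theorem 2

Apply Steps 1 and 2 to a rational optimal solution for $\Gamma(a,b,z)$. The loads are as claimed. User $i$ sends exactly $L$ symbols, $\mathbf E_iW_i$, and $\mathbf E_i$ is invertible because the sum is decodable.

Give user $i$ a key $Z_i$ of $Lz_i(c)$ symbols. Let $\mathbf G_i$ be an $L\times Lz_i(c)$ matrix in which any $Lz_i(c)$ rows are independent. The user now sends $\mathbf E_iW_i+\mathbf G_iZ_i$.

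Each access relay holds one key symbol for each symbol that it receives from a user, and adds the two before any other processing. Let $\tilde Z_i\in\mathbb F^L$ collect the relay key symbols associated with user $i$. The code then runs on the effective inputs

$$\tilde W_i=W_i+\mathbf E_i^{-1}(\mathbf G_iZ_i+\tilde Z_i).$$

The map $\delta(Z)=\sum_i\mathbf E_i^{-1}(\mathbf G_iZ_i+\tilde Z_i)$ is onto.

*Condition (P1):* At most $Lz_i(c)$ symbols of user $i$ go to $\mathcal B$. So we can choose $\zeta_i$ such that $\mathbf E_i\Delta_i+\mathbf G_i\zeta_i$ vanishes in those positions, with $\zeta_i=0$ for $i\in\mathcal T$. Put $\tilde\zeta_i=-(\mathbf E_i\Delta_i+\mathbf G_i\zeta_i)$. The keys of the coalition, the user messages to $\mathcal B$ and all effective inputs are then zero. Thus the view is zero, and $\delta(\zeta)=-\sum_i\Delta_i=0$.

*Condition (P2):* At $W=0$, the view is determined by (11), $Z_{\mathcal T}$ and $Z_{\mathcal B}$. These keys have normalized lengths $\sum_{i\in\mathcal T}z_i(c)$ and $\sum_ic(i,\mathcal B)$. The messages from $\mathcal T$ to $\mathcal B$ can be dropped from (11), as $Z_{\mathcal T}$ determines them. The net addition to (11) is therefore $L\,\xi(c;\mathcal B,\mathcal T)$ symbols, so (P2) holds with $r=\Gamma(a,b,z)$.

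Lemma 5 completes the proof. ∎

### C. Scheme for Theorem 3

Here the sum must also be hidden from the relays. We send the total mask to the server by ramp secret sharing [25].

Suppose that we have user-to-server paths with rational weights of total $1+\sigma$, and that every coalition meets paths of total weight at most $\sigma$. Run the code of Section V-A, for an optimal solution of $\Lambda_0$, on masked inputs $W_i+Z_i'$.

Introduce a further key vector $A$ of $(1+\sigma)L$ symbols, and divide it among the paths according to their weights. Each part is given to the user at the start of its path and is forwarded to the server. Let $\mathbf D$ be an $L\times(1+\sigma)L$ matrix in which any $L$ columns are independent. The server subtracts $\mathbf DA$, so

$$\delta=\sum_iZ_i'-\mathbf DA.$$

For (P1), take $Z_i'=-\Delta_i$, and set to zero the symbols of $A$ seen by the coalition. At least $L$ symbols of $A$ remain, and they can be chosen to make $\delta=0$. By (11), condition (P2) holds with $r=\Lambda_0+u+\sigma$. Hence $R_0^*\le\Lambda_0+u+\sigma$.

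For part 1, give weight $1/(\nu-t)$ to each of $\nu$ relay-disjoint paths. Then $\sigma=t/(\nu-t)$.

For part 2, give each user capacity $1/u$ and each relay capacity $1/t$. By assumption, every set of users and relays that meets all user-to-server paths has capacity above $3$. So there is a rational flow of value $3$. A coalition meets at most $2$ units of it, and we may take $\sigma=2$. ∎

### D. Scheme for Theorem 4

The function $\Psi$ is a maximum of finitely many affine functions with integer coefficients, so it has a rational minimizer $x\in\mathcal P$. We extend the MDS code of [12] to unequal loads.

Give relay $j$ a list of $L\max_ix_{ij}$ slots, of which user $i$ occupies the first $Lx_{ij}$. Let $\mathbf D$ have $L$ rows and one column per slot, with any $L$ columns independent. The columns of the slots of user $i$ form an invertible matrix $\mathbf D_i$.

User $i$ sends the entries of $\mathbf D_i^{-1}(W_i+Z_i)$ in its slots, where $Z_i\in\mathbb F^L$. Each relay adds the symbols in each slot and forwards the results. Multiplying by $\mathbf D$, the server obtains $S+\sum_iZ_i$. The load bounds hold since $x\in\mathcal P$, and (P1) holds with $\zeta=-\Delta$.

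At relay $j$, the users outside $\mathcal T$ occupy only $L\max_{i\notin\mathcal T}x_{ij}$ slots. At $W=0$, the other slots are determined by $Z_{\mathcal T}$. The rank in (P2), divided by $L$, is therefore at most

$$|\mathcal T|+\sum_{i\notin\mathcal T}x(i,\mathcal B)+\sum_{j\notin\mathcal B}\max_{i\notin\mathcal T}x_{ij}.$$

If $u=0$, then $\mathcal T$ is empty. If $t\ge n$, then $z_i(x)=1$ for all $i$. In both cases the expression is at most $\Psi(x)+1$, and Lemma 5 applies. ∎

## VI. Further analysis of key rates

### A. Proof of Corollary 1

*Converse:* Take the vector $x$ of Section IV-D, and put $y_j=\max_ix_{ij}$. Each user has an entry of at least $1/n$, so $R_X,R_Y\ge1/n$. Also $R_Z\ge z_i(x)\ge\rho$.

Since $m\sum_jy_j\ge N$, we have $\sum_jy_j\ge K/n$. Averaging over all sets of $t$ relays, we find one, $\mathcal B$, with

$$\sum_ix(i,\mathcal B)+\sum_{j\notin\mathcal B}y_j\ge\frac{tN}K+\frac{K-t}n=\frac{tm+K-t}n.$$

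This proves the lower bound in part 1. In part 2, the assumption on $N$ lets us choose a set $\mathcal T$ of $u$ users that avoids all neighbors of $\mathcal B$, and also avoids one user attaining $y_j$ for each $j\notin\mathcal B$. This coalition gives $\Psi(x)\ge\rho u+(tm+K-t)/n-1$.

*Achievability:* For part 1, and for part 2 with $t\ge n$, use Section V-D with $x_{ij}=1/n$.

Let $1\le t<n$. Use the same slots with $L=n$, but let user $i$ send $\mathbf D_i^{-1}W_i+\mathbf G_iZ_i$, where $Z_i\in\mathbb F^t$ and $\mathbf G_i$ is $n\times t$. It suffices to consider coalitions with $|\mathcal B|=t$. We claim that the matrices $\mathbf G_i$ can be chosen so that, at $W=0$, the map

$$(Z_i)_{i\notin\mathcal T}\ \longmapsto\ \Big((X_{i,\mathcal B})_{i\notin\mathcal T},\ \big(\textstyle\sum_{i\notin\mathcal T}X_{ij}\big)_{j\notin\mathcal B}\Big)\tag{12}$$

is onto for every such coalition.

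Let $\mathcal U(J)$ be the set of users adjacent to a relay set $J$, and let $b_i$ be the number of neighbors of user $i$ in $\mathcal B$. For nonempty $J\subseteq[K]\setminus\mathcal B$,

$$\sum_{i\in\mathcal U(J)\setminus\mathcal T}(t-b_i)=\sum_{j\in\mathcal B}\big|\mathcal U(J)\setminus(\mathcal T\cup\mathcal U(\{j\}))\big|\ge\sum_{j\in\mathcal B}\big(|\mathcal U(J\cup\{j\})|-m-u\big)\ge|J|.$$

By Hall's theorem, each relay outside $\mathcal B$ can be assigned to an adjacent user outside $\mathcal T$, with at most $t-b_i$ relays assigned to user $i$. Let each such user put distinct key symbols on its links to $\mathcal B$ and to its assigned relays, and no key elsewhere. For this choice, (12) is onto. A suitable minor is thus a nonzero polynomial in the $\mathbf G_i$, and over a large field one choice works for all coalitions. This proves the claim.

Taking $\mathcal T=\emptyset$ in (12) shows that $\delta$ is onto. By (12), the effect of any $\Delta$ on the view can be cancelled by some $\zeta$ with $\zeta_{\mathcal T}=0$. The server's output is then zero, so $\delta(\zeta)=0$ and (P1) holds. The rank in (P2) is at most $ut+tm+K-t$. Lemma 5 gives the stated rates. ∎

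### B. Proof of Theorem 5

*Converse:* Put $M=1+R_{Z_\Sigma}$, and apply Lemma 4 with $\mathcal T=\emptyset$, so that $\mu\le M$. Decompose a unit flow of each user into paths. Cut each path at its first node in $\mathcal B_0\cup\{\gamma\}$, and merge paths that become equal.

A resulting path $(e_1,\dots,e_{k+1})$ has $k\le d$ interior relays. Each of them has $c(\mathrm{In}(v))\le M/t$. The edges entering $\mathcal B_0\cup\{\gamma\}$ have total capacity at most $M$.

Fix $k$. Let $a_i$ be the total weight of the paths of user $i$ with $k$ interior relays. Let $\Phi_i$ be the sum of $\prod_{r=1}^{k+1}c_{e_r}$ over those paths. Summing over $e_1$, then over $e_2$, and so on, gives

$$\sum_i\Phi_i\le M(M/t)^k.$$

If $a_i>0$, choose one of these paths with probability proportional to its weight, and let $\pi_r$ be the distribution of its $r$-th edge. Then $c_{e_r}\ge a_i\pi_r(e_r)$, and $c_{e_{k+1}}$ is at least the weight of the path. The distribution $\pi_r$ is supported on at most $n^r$ edges, so $\mathbb E\ln\pi_r(e_r)\ge-r\ln n$. By Jensen's inequality,

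$$\Phi_i\ge a_i^{k+1}\,\mathbb E\prod_{r=1}^k\pi_r(e_r)\ge a_i^{k+1}n^{-k(k+1)/2}.$$

Combining the two estimates and using convexity, we obtain

$$\Big(\frac1N\sum_ia_i\Big)^{k+1}\le\frac1N\sum_ia_i^{k+1}\le\Big(\frac M{F_k}\Big)^{k+1}.$$

The averages $\frac1N\sum_ia_i$ for $k=0,\dots,d$ add up to $1$. Hence $1\le M\sum_kF_k^{-1}$.

*Achievability:* Let $f_r=\lceil n^rF_d/t\rceil$. At level $r=0,\dots,d$, partition the users into consecutive blocks of size $f_1\cdots f_r$, with the last block possibly smaller. Layer $r$ has a node $(B,s)$ for every level-$r$ block $B$ and every string $s\in[n]^r$. Thus layer $0$ consists of the users.

For $r<d$, join $(B,s)$ to the $n$ nodes $(B',sj)$, where $B'$ is the level-$(r+1)$ block containing $B$ and $j\in[n]$. Join every node of layer $d$ to the server.

Set $p=0$. Set $c_e=n^{-r}$ on edges entering layer $r$, and $c_e=n^{-d}$ on edges entering the server. Splitting evenly at each node gives every user a unit flow. A relay in layer $r$ has

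$$c(\mathrm{In}(v))\le f_rn^{-r}\le F_d/t+1,$$

and

$$c(\mathrm{In}(\gamma))=\lceil N/(f_1\cdots f_d)\rceil\le F_d+1.$$

Hence $\Lambda_1\le2F_d+t+1$, and Theorem 1 gives the upper bound. The asymptotic statement follows since $F_d/F_k\to0$ for $k<d$. ∎

### C. An example with a constant gap

The upper bound in (3) is not always exact, even asymptotically. Let $N=\ell^2$ with $\ell$ even, $t=N/2$ and $u=0$. There are $N$ relays, each with one private user. For $s\in[\ell]$, relay $j$ is joined to relay $j+s$, or to the server if $j+s>N$.

Sum (C1) over the sets consisting of one user, and over those consisting of one user and its relay. Applying (C2) gives

$$2N\le c(\mathrm{In}(\gamma))+2\sum_vp_v+N\lambda,$$

so $\Lambda_1\ge N$.

Now split each masked input into $\ell$ parts. Relay $j$ adds part $s$ of its user's message to the message from relay $j-s$, if there is one. It sends the result to relay $j+s$ or to the server. The server receives at most $\ell L$ symbols and can compute the sum.

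Group the relays into $\ell$ consecutive blocks of size $\ell$. By convexity, any $N/2$ relays have at least $\ell\binom{\ell/2}2$ edges among them. Each such edge carries $L/\ell$ symbols, which the coalition can compute from the messages entering it from outside. Its view therefore has rank at most

$$\Big(N+\ell-\binom{\ell/2}2\Big)L.$$

Lemma 5 gives $1+R_1^*\le\frac78N+2\sqrt N$.

## VII. Conclusion

We have shown that a flow program governs the source key rate of secure aggregation on every acyclic network. Against a colluding server, it determines $1+R_1^*$ within a factor of $2$ when $u=0$ or $t\ge n$. With relay keys, a variant gives the factor $3$ for all thresholds. The same converse applies to a trusted server and yields the dependence of the key rate on depth and out-degree. On three-layer networks, the tradeoff with the link loads is exact when $u=0$ or $t\ge n$.

Three questions remain open.

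1. For $u=0$, the worst ratio of $\Lambda_1$ to $1+R_1^*$ lies between $8/7$ and $2$. Does (4) hold for nonlinear schemes? This would also give a constant ratio for $R_1^*$ itself when it is small.
2. Without relay keys, our ratio is not an absolute constant when $t$ is much smaller than $n$ and $u/N$ is much larger than $t/K$. Is a constant-factor characterization possible there?
3. On networks with more than one layer of relays, our scheme adds load to the relay links. What is the optimal key rate when these loads are prescribed exactly?

## References

[1] K. Bonawitz *et al.*, "Practical secure aggregation for privacy-preserving machine learning," in *Proc. ACM CCS*, 2017.

[2] Y. Zhao and H. Sun, "Information theoretic secure aggregation with user dropouts," *IEEE Trans. Inf. Theory*, vol. 68, no. 11, 2022.

[3] Y. Zhao and H. Sun, "Secure summation: Capacity region, groupwise key, and feasibility," *IEEE Trans. Inf. Theory*, vol. 70, no. 2, 2024.

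[4] X. Yuan and H. Sun, "Vector linear secure aggregation," arXiv:2502.09817.

[5] H. Sun, "The capacity of interactive secure summation," arXiv:2610.29954.

[6] X. Zhang, K. Wan, H. Sun, S. Wang, M. Ji and G. Caire, "Optimal communication and key rate region for hierarchical secure aggregation with user collusion," arXiv:2410.14035.

[7] X. Zhang, Z. Li, K. Wan, H. Sun, M. Ji and G. Caire, "Fundamental limits of hierarchical secure aggregation with cyclic user association," arXiv:2503.04564.

[8] Z. Li, X. Zhang, J. Lv, J. Fan, H. Chen and G. Caire, "Collusion-resilient hierarchical secure aggregation with heterogeneous security constraints," arXiv:2507.14768.

[9] M. Lu, Z. Li, H. Chen and M. Xie, "On the capacity of hierarchical secure aggregation with groupwise keys," arXiv:2604.26344.

[10] Z. Li, Y. Zhao, X. Zhang and G. Caire, "On the fundamental limits of hierarchical secure aggregation with dropout and collusion resilience," arXiv:2603.19705.

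[11] Z. Li, X. Zhang, K. Wan, H. Sun, M. Ji and G. Caire, "Optimal rate region for multi-server secure aggregation with user collusion," arXiv:2601.06836.

[12] M. Xu, X. Han, K. Wan and G. Ge, "On hierarchical secure aggregation against relay and user collusion," arXiv:2511.20117.

[13] R. Appuswamy, M. Franceschetti, N. Karamchandani and K. Zeger, "Network coding for computing: Cut-set bounds," *IEEE Trans. Inf. Theory*, vol. 57, no. 2, 2011.

[14] B. K. Rai and B. K. Dey, "On network coding for sum-networks," *IEEE Trans. Inf. Theory*, vol. 58, no. 1, 2012.

[15] X. Guang, Y. Bai and R. W. Yeung, "Secure network function computation for linear functions, Part I: Source security," *IEEE Trans. Inf. Theory*, vol. 70, no. 1, 2024.

[16] M. Xu, Q. Chen and G. Ge, "Network function computation with vector linear target function and security function," arXiv:2602.07316.

[17] N. Cai and R. W. Yeung, "Secure network coding on a wiretap network," *IEEE Trans. Inf. Theory*, vol. 57, no. 1, 2011.

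[18] F. Cheng and R. W. Yeung, "Performance bounds on a wiretap network with arbitrary wiretap sets," *IEEE Trans. Inf. Theory*, vol. 60, no. 6, 2014.

[19] R. Koetter and M. Médard, "An algebraic approach to network coding," *IEEE/ACM Trans. Netw.*, vol. 11, no. 5, 2003.

[20] D. S. Lun *et al.*, "Minimum-cost multicast over coded packet networks," *IEEE Trans. Inf. Theory*, vol. 52, no. 6, 2006.

[21] G. L. Nemhauser, L. A. Wolsey and M. L. Fisher, "An analysis of approximations for maximizing submodular set functions I," *Math. Program.*, vol. 14, 1978.

[22] A. Badanidiyuru, B. Mirzasoleiman, A. Karbasi and A. Krause, "Streaming submodular maximization: Massive data summarization on the fly," in *Proc. ACM KDD*, 2014.

[23] J. Edmonds, "Submodular functions, matroids, and certain polyhedra," in *Combinatorial Structures and Their Applications*, 1970.

[24] N. Megiddo, "Optimal flows in networks with multiple sources and sinks," *Math. Program.*, vol. 7, 1974.

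[25] G. R. Blakley and C. Meadows, "Security of ramp schemes," in *Proc. CRYPTO*, 1984.

[26] C. Blundo, A. De Santis and U. Vaccaro, "Randomness in distribution protocols," *Inf. Comput.*, vol. 131, no. 2, 1996.
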